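# Minimax Regret of Reinforcement Learning with max@k and Other Monotone Scores of k Rollouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that may attempt a task $k$ times is often judged by its best attempt, a criterion known as max@$k$. We determine how hard it is to learn this objective online in an unknown Markov decision process with $S$ states, $A$ actions, horizon $H$ and returns in $[0,1]$. Over $T$ rounds of $k$ rollouts each, we obtain regret $\tilde O(\sqrt{SAT}+S^2A)$, where $k$ and $H$ enter only through logarithms. The bound holds for parallel, sequential and batched rollouts, and for every monotone score of the $k$ returns that is 1-Lipschitz in the maximum norm. We prove that the leading term is optimal up to logarithms for every $k$ and every order statistic, including the maximum.

## 1 Introduction

Many learning systems are given several attempts at a task. A code generator is judged by whether one of $k$ programs passes the tests (pass@$k$), a planner by the best of $k$ plans (max@$k$), and a question-answering system by whether most of its $k$ answers are right. Objectives of this kind are now optimized directly by reinforcement learning [16].

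We consider the online problem in a tabular Markov decision process (MDP) whose transitions and reward distributions are unknown. In each round, the learner generates $k$ rollouts from a common start state and receives a score that depends on their returns. Its regret is measured against the best way of generating the $k$ rollouts.

Maximizing the expected return does not solve this problem. Suppose that there is one step and two actions. The safe action pays $1/2$, and the risky action pays $0$, $1/2$ or $1$ with probabilities $1/2$, $1/4$ and $1/4$. Table 1 shows that the best behavior for max@2 may be randomized, and that it depends on how the rollouts can be coordinated.

| Way of generating two rollouts | Behavior | Expected maximum |
|---|---|---|
| Maximize each mean | safe twice | $1/2$ |
| Best shared policy, in parallel | risky with probability $4/5$ | $3/5$ |
| Best distinct policies, in parallel | one safe, one risky | $5/8$ |
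| Best sequential strategy | risky, then safe only after a 0 | $21/32$ |

*Table 1: max@2 in a one-step example.*

There are two obstacles to an optimal regret bound. First, a change in the return distribution can change max@$k$ by $k$ times as much. Second, the worth of one return depends on the policies of the other rollouts. The relevant value functions therefore depend on the data, and a confidence set valid for all value functions costs a factor $\sqrt S$.

We propose JPMS (Jackpot Planning for Monotone Scores) and show that it overcomes both obstacles. Its regret is $\tilde O(\sqrt{SAT}+S^2A)$ even if the score is chosen adversarially in each round (Theorem 5.3). For max@$k$ with sequential rollouts, or with parallel rollouts of a shared policy, it runs in polynomial time (Corollary 5.4). Together with our lower bound (Theorem 6.1), this shows that the minimax regret of max@$k$ is $\tilde\Theta(\sqrt{SAT})$ for every $k$ once $T\ge S^3A$.

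## 2 Related Work

The closest study is that of Poiani et al. [14]. They formalize max@$k$ reinforcement learning with history-dependent policies, which is our sequential case, and study planning and sample complexity. We study regret, and we also cover parallel rollouts and other scores. We know of no earlier minimax regret bound for max@$k$ in MDPs.

For $k=1$ and the expected return, Azar et al. [3] obtained the optimal leading term, and Zhang et al. [19] obtained $\tilde O(\sqrt{SAT}+S^2A)$ in our normalization. Wang et al. [17] treat CVaR, where the utilities form a one-parameter family. Bastani et al. [4] and Chen et al. [6] treat Lipschitz functionals of the return distribution. These include max@$k$ with a shared policy, but with Lipschitz constant $k$. With $kT$ rollouts, their bounds then scale as $\sqrt{kT}$ in our units and carry further polynomial factors in the size of the MDP.

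Chen et al. [5] study monotone scores of independent outcomes in combinatorial semi-bandits, and [1, 8, 20] treat adaptive policies. For $n$ variables with $b$ values each, Zhuo and Nagarajan [20] obtain $\tilde O(\sqrt{nbT})$. The analogous rate in an MDP is $S\sqrt{AT}$. The support-free bounds in this line use an order on the outcomes, which next states do not have.

Our method uses several known ideas. Szita and Lőrincz [15] induce exploration by a fictitious outcome of high value whose probability is inversely proportional to the visit count. Lee and Oh [13] show that inverse-count bonuses and approximate optimism suffice for minimax regret. Wang et al. [18] combine Hellinger distance with the law of total variance. Aoki and Nakamura [2] integrate out all but one of $k$ independent paths and add up the $k$ resulting errors. We use a second-order form of that reduction. Our main new step is a chaining argument over all monotone utilities in which every link obeys its own law of total variance (Lemma A.4).

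## 3 Problem Formulation

The MDP has $S$ states and $A$ actions. At a state-action pair $x=(s,a)$, it draws a reward in $[0,1]$ and, independently, a next state. Both distributions depend on $x$ and are unknown, and the reward distribution is arbitrary.

A *rollout* consists of $H$ steps, and its *return* is the sum of its rewards. We assume that returns are at most 1 almost surely. A *policy* draws a private random seed and then chooses each action from the seed and the history of its own rollout.

A *score* is a function $f:[0,1]^k\to[0,1]$ that is nondecreasing in each coordinate and satisfies $|f(z)-f(z')|\le\|z-z'\|_\infty$. Examples are the maximum, the minimum, the median and the mean of the $j$ best returns.

Fix integers $q,m\ge1$ with $k=qm$. Round $t=1,\dots,T$ proceeds as follows.

1. A start state $s^t$ and a score $f_t$ are revealed. They may depend on earlier rounds.
2. The learner runs $q$ *waves*. For each wave it chooses $m$ policies, using everything observed so far. They are run independently from $s^t$, and all states and rewards are observed.
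3. The learner receives $f_t(R_1,\dots,R_k)$, where $R_j$ is the $j$th return.

In the *shared* variant, the policies of a wave must be equal, although their seeds are independent. In the *distinct* variant, they may differ. Our regret bounds hold for both. The rollouts are *parallel* if $q=1$ and *sequential* if $m=1$.

A *strategy* $\Pi$ is a rule for choosing the policies within one round. Let $J_t(\Pi)$ be its expected score, and let $J_t^\star=\sup_\Pi J_t(\Pi)$, where the supremum is over strategies of the same variant. The regret is
$$
\mathfrak R(T)=\mathbb E\Big[\sum_{t=1}^T\Delta_t\Big],\qquad \Delta_t=J_t^\star-J_t(\Pi_t).
$$
We write $\ell=\log_2(8SAkHT)$. The letter $C$ denotes universal constants whose values may change between occurrences.

## 4 Proposed Method

JPMS rounds the rewards, builds an empirical model with one fictitious outcome, and plans in that model.

For integers $i,I\ge0$, let $\mathbb F(i,I)$ be the set of multiples of $2^{-I}$ in $[-2,2]$ that have at most $i+1$ significant binary digits. These sets increase with $i$. If $v'$ is obtained by rounding $v\in[-2,2]$ up or down to $\mathbb F(i,I)$, then
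$$
|v'-v|\le 2^{-i}|v|+2^{-I},\qquad |\mathbb F(i,I)|\le 2^{i+1}(I+2)+1. \tag{1}
$$

Let $M$ be the smallest power of two that is at least $\max\{8,\sqrt{T/(SA\ell^3)}\}$, and let $K$ be the smallest power of two that is at least $MH$. Every reward is rounded down to $\mathbb F(\log_2M,\log_2K)$. By (1), there are $O(M\ell)$ rounded rewards, and rounding lowers a return by at most $2/M$. Accumulated rounded rewards lie in $\mathcal Y=\{0,1/K,\dots,1\}$ and are updated by $y\oplus r=\min\{1,y+r\}$.

Let $P_x$ be the true law of the *outcome* at $x$, which consists of the rounded reward and the next state. Let $N_t(x)$ be the number of visits to $x$ before round $t$. Let $\hat P_x$ be the product of the two empirical marginals of these visits. We define
$$
\bar P_x=(1-\beta_x)\hat P_x+\beta_x\delta_\dagger,\qquad
\beta_x=\min\Big\{1,\frac{\lambda}{N_t(x)}\Big\},\qquad
\lambda=C_0(M\ell^2+S\ell+\ell^4), \tag{2}
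$$
with $\beta_x=1$ if $N_t(x)=0$. The fictitious outcome $\dagger$ is called the *jackpot*. If it occurs in any rollout, the round ends with score $B$. Here $C_0$ and $B\ge2$ are universal constants fixed in the Appendix.

Planning is backward induction over waves. Set $\bar U_{q+1}=f_t$, and for $z\in\mathcal Y^{(i-1)m}$ set
$$
\bar U_i(z)=\max_{\pi_1,\dots,\pi_m}\mathbb E^{\bar P}\big[\bar U_{i+1}(z,R_1,\dots,R_m)\big], \tag{3}
$$
where the integrand is $B$ if the jackpot occurs. The policies see only rounded rewards, and they are equal in the shared variant. The maximum exists because the return laws of such policies form a polytope.

> **Algorithm 1: JPMS**
>
> For $t=1,\dots,T$:
> 1. Receive $s^t$ and $f_t$.
> 2. Build $\bar P$ from the earlier rounds by (2).
> 3. Let $\Pi_t$ choose a maximizer in (3) at every $i$ and $z$.
> 4. Run $\Pi_t$ in the real MDP, showing it rounded rewards, and record all outcomes.

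## 5 Upper Bound

The analysis is phrased in terms of losses. For $w:\mathcal Y\to\mathbb R$, define the smallest expected terminal loss in the true model by
$$
V^w_{H+1}(s,y)=w(y),\qquad
V^w_h(s,y)=\min_a\ \mathbb E_{(r,s')\sim P_{(s,a)}}V^w_{h+1}(s',y\oplus r).
$$
The map $w\mapsto V^w$ is monotone and commutes with adding constants. It is therefore 1-Lipschitz in the maximum norm.

Let $I=\lceil\log_2(kHT)\rceil$ and $0\le i\le I$. For a nonincreasing $w:\mathcal Y\to\mathbb F(i,I)$, let $w^-$ be $w$ rounded up to $\mathbb F(i-1,I)$, with $w^-=0$ if $i=0$. Let $\mathcal X_i$ consist of the functions
$$
(r,s')\mapsto (V^w_{h+1}-V^{w^-}_{h+1})(s',y\oplus r)
$$
for all such $w$, all $h\le H$ and all $y\in\mathcal Y$. This class does not depend on the data.

Write $d(\mu,\nu)=\sum_z(\sqrt{\mu(z)}-\sqrt{\nu(z)})^2$. Let $\mathcal E_t$ be the event that, for every $x$ with $N=N_t(x)\ge1$, the support of $\hat P_x$ is contained in that of $P_x$ and
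$$
d(P_x,\hat P_x)\le \frac{C(S+M\ell)\ell}{N}, \tag{4}
$$
$$
|(\hat P_x-P_x)X|\le C\sqrt{\frac{2^i\ell^2\operatorname{Var}_{P_x}(X)}{N}}+\frac{C\ell^2}{N}
\qquad(0\le i\le I,\ X\in\mathcal X_i). \tag{5}
$$
Let $n_t(x)$ be the number of visits to $x$ in round $t$, and let $\mathbb E_t$ denote expectation conditional on the start of that round. The regret bound follows from two lemmas.

**Lemma 5.1.** *On $\mathcal E_t$,*
$$
\Delta_t\le \frac CM+C\,\mathbb E_t\min\Big\{1,\sum_x n_t(x)\beta_x\Big\}.
$$

*Proof.* The proof is given in Appendix A. ∎

**Lemma 5.2.** *For a suitable constant $C$ in (4) and (5), $\Pr(\mathcal E_t)\ge1-1/T$ for every $t$.*

*Proof.* Draw an i.i.d. sequence of outcomes for each $x$ in advance, and assign its terms to successive visits. We take a union bound over $x$ and $N\le kHT$. The support condition holds almost surely, because $P_x$ is a product measure.

Consider one atom of one marginal, with probability $p$ and empirical frequency $\hat p$. Chernoff's bound gives $\Pr(N\,\mathrm{kl}(\hat p,p)>z)\le2e^{-z}$, and $\mathrm{kl}(\hat p,p)\ge(\sqrt{\hat p}-\sqrt p)^2$. The two marginals have $O(S+M\ell)$ atoms in total, and $d$ is subadditive over products. Taking $z=C\ell$ proves (4).

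For (5), let $(r_n,s'_n)_{n\le N}$ be the samples. With indices taken modulo $N$,
$$
\hat P_xX=\frac1N\sum_{j=1}^N\Big(\frac1N\sum_{n=1}^N X(r_n,s'_{n+j})\Big).
$$
Each inner term is an average of $N$ i.i.d. variables. By Jensen's inequality, the moment generating function of $\hat P_xX$ is at most that of one such average, as in [10]. Hence Bernstein's inequality applies: with probability at least $1-2e^{-z}$,
$$
|(\hat P_x-P_x)X|\le\sqrt{2z\operatorname{Var}_{P_x}(X)/N}+2z\|X\|_\infty/N.
$$
By (1), $\|X\|_\infty\le5\cdot2^{-i}$ for $X\in\mathcal X_i$. A nonincreasing map is determined by the number of preimages of each value. There are thus at most $(K+2)^{|\mathbb F(i,I)|}$ choices of $w$, and $\ln|\mathcal X_i|=O(2^i\ell^2)$. Taking $z=C2^i\ell^2$ and a union bound over $i$ and $X$ proves (5). ∎

**Theorem 5.3.** *For all $q,m$, both variants, and all start states and scores, JPMS satisfies*
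$$
\mathfrak R(T)\le C\big(\sqrt{SAT\ell^3}+S^2A\ell^2+SA\ell^5\big).
$$

*Proof.* Let $\beta_{t,x}$ be the value of $\beta_x$ in round $t$. Lemma 5.1 and $\Delta_t\le1$ give
$$
\mathfrak R(T)\le
\underbrace{\sum_t\Pr(\lnot\mathcal E_t)}_{\text{(A)}}
+\underbrace{\frac{CT}{M}}_{\text{(B)}}
+\underbrace{C\,\mathbb E\sum_x\sum_t\min\{1,n_t(x)\beta_{t,x}\}}_{\text{(C)}}.
$$

(A) This term is at most 1 by Lemma 5.2.

(B) This term is at most $C\sqrt{SAT\ell^3}$ by the choice of $M$.

(C) Fix $x$. The round of its first visit contributes 1. In every later round,
$$
\min\{1,n_t(x)\beta_{t,x}\}\le\lambda\min\Big\{1,\frac{n_t(x)}{N_t(x)}\Big\}\le\lambda\log_2\frac{N_{t+1}(x)}{N_t(x)}.
$$
The sum telescopes, so (C) is at most $CSA(1+\lambda\ell)$. Substituting (2) and $M\le8+2\sqrt{T/(SA\ell^3)}$ completes the proof. ∎

If the distributions depend on the step and returns lie in $[0,H]$, we can include the step in the state and divide the rewards by $H$. The max@$k$ regret is then $\tilde O(\sqrt{H^3SAT}+H^3S^2A)$.

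**Corollary 5.4.** *For max@$k$, the bound of Theorem 5.3 is attained with $\mathrm{poly}(S,A,H,k,T)$ arithmetic operations if (1) the rollouts are sequential, or (2) the rollouts are parallel and the policy is shared.*

*Proof.* (1) Augment the state by the best earlier return and the current accumulated reward, as in [14]. Both lie in $\mathcal Y$, so (3) is a dynamic program of polynomial size.

(2) Count $\dagger$ as the return $B$, and let $F$ be the distribution function of one return under $\bar P$. The objective is $\int_0^B(1-F(z)^k)\,dz$. It is concave in $F$, and its second derivative along any segment is at most $Bk^2$ in absolute value.

Among its first $n$ iterates, the Frank–Wolfe method therefore has one with duality gap $O(Bk^2/n)$ [11]. The duality gap is the largest possible increase of the linearized objective. As in [9], each iteration solves an ordinary planning problem, here over triples $(h,s,y)$, and the iterates are mixtures of policies.

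Stop when the gap is at most $1/T$. By concavity, the resulting policy is within $1/T$ of the maximum in (3). It also has total slack at most $1/T$ in the sense of Lemma A.7, which replaces Lemma A.1 when $q=1$. The bound of Lemma 5.1 thus increases by at most $C/T$. ∎

## 6 Lower Bound

The learner sees $kT$ rollouts, but for order statistics the additional data do not improve the rate.

**Theorem 6.1.** *Let $S,A\ge2$, $SA\ge2^{16}$ and $H\ge\log_2S$. Fix $q$, $m$, either variant, and $1\le j\le k$. Let the score be the $j$th largest return. For every learner, there is an MDP with a fixed start state on which*
$$
\mathfrak R(T)\ge \min\{T,\sqrt{SAT}\}/C.
$$

*Proof.* We use the standard tree construction (see [7]). Take the largest complete binary tree with at most $S-1$ nodes, and add an absorbing state with zero reward. Rollouts start at the root. Actions at internal nodes lead deterministically to the two children and pay zero. A leaf-action pair, called an *arm*, pays a Bernoulli reward and leads to the absorbing state. There are $L\ge SA/4\ge2^{14}$ arms, and each rollout pulls exactly one.

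We first choose the Bernoulli parameters. The function $g(p)=\Pr(\mathrm{Bin}(k,p)\ge j)$ is the distribution function of the Beta law with mean $p_0=j/(k+1)$ and variance $\sigma_0^2=p_0(1-p_0)/(k+2)$. Markov's inequality, applied to the numbers of successes and failures, gives
$$
g(p_0/4)\le1/4,\qquad 1-g\big(1-(1-p_0)/4\big)\le1/4.
$$
Together with Chebyshev's inequality, this shows that the interval
$$
[p_0/4,\ 1-(1-p_0)/4]\cap[p_0-2\sigma_0,\ p_0+2\sigma_0]
$$
has Beta mass at least $1/4$. Split it into $n=\lceil2^{18}\sqrt{T/L}\rceil$ equal parts. Some part $[p,p']$ satisfies
$$
g(p')-g(p)\ge\frac1{4n},\qquad
k\,\mathrm{kl}(p,p')\le\frac{k(p'-p)^2}{p'(1-p')}\le\frac{256}{n^2},
$$
where we used $p'-p\le4\sigma_0/n$ and $p'(1-p')\ge p_0(1-p_0)/16$.

In the MDP $\mathcal M_0$, all arms have mean $p$. In $\mathcal M_x$, arm $x$ has mean $p'$ instead. Let $z_x(\Pi)$ be the expected fraction of rollouts in which $\Pi$ pulls $x$ in $\mathcal M_0$. Put $Z_x=\frac1T\sum_tz_x(\Pi_t)$, so that $\sum_xZ_x=1$.

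Every strategy has value $g(p)$ in $\mathcal M_0$. By Pinsker's inequality for one round, its value in $\mathcal M_x$ is at most $g(p)+\sqrt{128z_x(\Pi)}/n$. Always pulling $x$ has value $g(p')$. By Jensen's inequality, the regret in $\mathcal M_x$ is therefore at least
$$
\frac Tn\Big(\frac14-\sqrt{128\,\mathbb E_xZ_x}\Big). \tag{6}
$$
Pinsker's inequality for all $T$ rounds gives $\mathbb E_xZ_x\le\mathbb E_0Z_x+\sqrt{128T\,\mathbb E_0Z_x}/n$. Averaging over $x$,
$$
\frac1L\sum_x\mathbb E_xZ_x\le\frac1L+\frac{\sqrt{128T/L}}{n}\le2^{-13}.
$$
Hence (6) is at least $T/(8n)$ for some $x$, which proves the claim. ∎

## 7 Conclusion

We showed that every monotone, 1-Lipschitz score of $k$ rollouts can be learned with regret $\tilde O(\sqrt{SAT}+S^2A)$, the rate known for ordinary reinforcement learning. For max@$k$ and the other order statistics, the leading term is optimal up to logarithms, however the rollouts are divided into waves.

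Several questions remain. We do not know whether the term $S^2A$ is necessary. Our treatment of continuous rewards uses their independence from the next state. Finally, outside the two cases of Corollary 5.4, we assume that (3) is solved exactly and make no claim about running time.

## References

[1] A. Agarwal, R. Ghuge, V. Nagarajan, Z. Zhuo. Semi-bandit learning for monotone stochastic optimization. arXiv:2312.15427.

[2] S. Aoki, A. Nakamura. Selecting k paths with the minimum longest path length in the stochastic semi-bandit setting. arXiv:2609.14557, 2026.

[3] M. G. Azar, I. Osband, R. Munos. Minimax regret bounds for reinforcement learning. ICML, 2017.

[4] O. Bastani, Y. J. Ma, E. Shen, W. Xu. Regret bounds for risk-sensitive reinforcement learning. NeurIPS, 2022.

[5] W. Chen, W. Hu, F. Li, J. Li, Y. Liu, P. Lu. Combinatorial multi-armed bandit with general reward functions. NeurIPS, 2016.

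[6] Y. Chen, X. Zhang, S. Wang, L. Huang. Provable risk-sensitive distributional reinforcement learning with general function approximation. ICML, 2024.

[7] O. D. Domingues, P. Ménard, E. Kaufmann, M. Valko. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. ALT, 2021.

[8] T. Harada, Y. Kawase, H. Sumita. Beyond monotonicity: Stochastic online optimization under semi-bandit feedback. arXiv:2611.02739, 2026.

[9] E. Hazan, S. Kakade, K. Singh, A. Van Soest. Provably efficient maximum entropy exploration. ICML, 2019.

[10] W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.

[11] M. Jaggi. Revisiting Frank–Wolfe: Projection-free sparse convex optimization. ICML, 2013.

[12] T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. APPROX-RANDOM, 2009.

[13] H. Lee, M. Oh. Minimax optimal reinforcement learning with quasi-optimism. ICLR, 2025.

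[14] R. Poiani, M. Bernasconi, A. Celli. Theoretical foundations of max@k reinforcement learning. arXiv:2607.17823, 2026.

[15] I. Szita, A. Lőrincz. The many faces of optimism: A unifying approach. ICML, 2008.

[16] Y. Tang, K. Zheng, G. Synnaeve, R. Munos. Optimizing language models for inference time objectives using reinforcement learning. ICML, 2025.

[17] K. Wang, N. Kallus, W. Sun. Near-minimax-optimal risk-sensitive reinforcement learning with CVaR. ICML, 2023.

[18] Z. Wang, D. Zhou, J. C. S. Lui, W. Sun. Model-based RL as a minimalist approach to horizon-free and second-order bounds. ICLR, 2025.

[19] Z. Zhang, X. Ji, S. S. Du. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. COLT, 2021.

[20] Z. Zhuo, V. Nagarajan. Near-optimal regret for semi-bandit learning of monotone stochastic problems. arXiv:2610.24446, 2026.

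## Appendix A: Proof of Lemma 5.1

### A.1 Proof

Fix round $t$, condition on its start, and assume $\mathcal E_t$. Put $f=f_t$ and $\varepsilon=1/M\le1/8$. All returns below are rounded unless stated otherwise. Besides $P$ and $\bar P$, we use the true model with jackpots added:
$$
P_x^\circ=(1-\beta_x)P_x+\beta_x\delta_\dagger.
$$
Expectations in $P$, $\bar P$ and $P^\circ$ are written $\mathbb E$, $\bar{\mathbb E}$ and $\mathbb E^\circ$.

For the rollout, wave or round under discussion, $\kappa$ and $\kappa^\circ$ are the probabilities of a jackpot under $\bar P$ and $P^\circ$. Corollary A.3 shows that they agree within a factor of 2. The event that no jackpot occurs is called *alive*.

A *loss* is a coordinatewise nonincreasing function $\mathcal Y^n\to[1,2]$, extended by the value 0 when a jackpot occurs. Throughout the Appendix,
$$
(Q,Q')\ \text{is either}\ (P,\bar P)\ \text{or}\ (\bar P,P^\circ).
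$$
The following lemma transfers an optimal strategy from $Q$ to $Q'$. It is proved in A.2–A.5.

**Lemma A.1.** *If $C_0$ is large enough, there is a universal constant $C_1$ with the following property. Let $c$ be a loss on $\mathcal Y^k$, and let $\Pi$ minimize its expectation in $Q$ by backward induction over waves. Then, under $\Pi$,*
$$
\mathbb E^{Q'}c\le\mathbb E^Qc+C_1(\varepsilon+\kappa).
$$

This statement does not involve $B$. We set $B=C_1+2$.

*Proof of Lemma 5.1.* Let $\tilde J(\Pi)$ be the true expected score of the rounded returns. Then $0\le J_t(\Pi)-\tilde J(\Pi)\le2\varepsilon$.

Any law of a rounded return can be produced by a policy that sees only rounded rewards, since the policy can resample the discarded digits from their conditional law. Backward induction in $P$ therefore gives a strategy $\Pi^\star$ that maximizes $\tilde J$ over all strategies.

The planner maximizes $\bar J(\Pi)=\bar{\mathbb E}[f;\text{alive}]+B\kappa$. Apply Lemma A.1 to $\Pi^\star$, the pair $(P,\bar P)$ and $c=2-f$. This gives
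$$
2-2\kappa-\bar{\mathbb E}[f;\text{alive}]\le2-\tilde J(\Pi^\star)+C_1(\varepsilon+\kappa).
$$
By the choice of $B$, it follows that
$$
\bar J(\Pi_t)\ge\bar J(\Pi^\star)\ge\tilde J(\Pi^\star)-C_1\varepsilon. \tag{7}
$$

Next, take the loss $c=(B-f)/(B-1)$. Since $\bar J=B-(B-1)\bar{\mathbb E}c$, the strategy $\Pi_t$ minimizes this loss in $\bar P$. Couple $P$ and $P^\circ$ so that they agree until a jackpot occurs. Under $\Pi_t$, Lemma A.1 for $(\bar P,P^\circ)$ then gives
$$
\mathbb Ec\le\mathbb E^\circ c+2\kappa^\circ\le\bar{\mathbb E}c+C(\varepsilon+\kappa^\circ).
$$
Thus $\tilde J(\Pi_t)\ge\bar J(\Pi_t)-C(\varepsilon+\kappa^\circ)$. With (7), this yields $\Delta_t\le C(\varepsilon+\kappa^\circ)$. Finally, the same coupling gives
$$
\kappa^\circ=\mathbb E_t\Big[1-\prod_x(1-\beta_x)^{n_t(x)}\Big]\le\mathbb E_t\min\Big\{1,\sum_xn_t(x)\beta_x\Big\}.\qquad∎
$$

### A.2 Changing the model along a run

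Put $\theta=1/512$. By (2) and (4), if $C_0$ is large enough,
$$
d(P_x^\circ,\bar P_x)=(1-\beta_x)\,d(P_x,\hat P_x)\le\theta\beta_x. \tag{8}
$$
Here and below, terms multiplied by $1-\beta_x$ are zero when $\beta_x=1$.

A *run* is a rollout, a wave or a round, with its rollouts executed one after another. It stops at the first jackpot. Its *output* is the vector of returns, or $\dagger$.

Let $\mathcal F_h$ be generated by all seeds and the outcomes before step $h$, so that the pair $x_h$ is $\mathcal F_h$-measurable. Conditional expectations are defined at every history through the one-step laws. Sums over $h$ range over the steps actually taken. In particular, $\kappa=\bar{\mathbb E}\sum_h\beta_{x_h}$.

**Lemma A.2.** *Let $Z_h$ be an adapted process with $|Z_h|\le b$ and final value $Z_{\rm end}$. Put*
$$
\tilde Z_h=\mathbb E^\circ[Z_{h+1}\mid\mathcal F_h],\qquad \Gamma=\bar{\mathbb E}\sum_h(Z_{h+1}-\tilde Z_h)^2.
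$$
*Then*

1. $\bar{\mathbb E}\sum_h\big|\bar{\mathbb E}[Z_{h+1}\mid\mathcal F_h]-\tilde Z_h\big|\le2\sqrt{\theta\kappa\Gamma}+2b\theta\kappa$;
2. $\Gamma\le2\bar{\mathbb E}Z_{\rm end}^2+4\bar{\mathbb E}\sum_hZ_h(Z_h-\tilde Z_h)+24b^2\theta\kappa$;
3. $\bar{\mathbb E}\sum_h\operatorname{Var}^\circ(Z_{h+1}\mid\mathcal F_h)\le2\Gamma+8b^2\theta\kappa$.

*Proof.* For numbers $\mu,\nu\ge0$,
$$
|\mu-\nu|\le2\sqrt\nu\,|\sqrt\mu-\sqrt\nu|+(\sqrt\mu-\sqrt\nu)^2,\qquad
\mu\le2\nu+2(\sqrt\mu-\sqrt\nu)^2. \tag{9}
$$
Apply these inequalities to the probabilities $\mu$ and $\nu$ of each outcome under $P^\circ_{x_h}$ and $\bar P_{x_h}$. Multiply the first by $|Z_{h+1}-\tilde Z_h|\le2b$, sum over outcomes and steps, and take $\bar{\mathbb E}$. Cauchy–Schwarz and (8) give part 1. Multiplying the second by $(Z_{h+1}-\tilde Z_h)^2$ gives part 3 in the same way.

Telescoping $Z_{h+1}^2-Z_h^2$ shows that
$$
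\Gamma=\bar{\mathbb E}[Z_{\rm end}^2-Z_1^2]+\bar{\mathbb E}\sum_h(Z_h^2-\tilde Z_h^2)-2\bar{\mathbb E}\sum_h\tilde Z_h(Z_{h+1}-\tilde Z_h).
$$
We have $Z_h^2-\tilde Z_h^2\le2Z_h(Z_h-\tilde Z_h)$. By part 1, the last term contributes at most
$$
4b\sqrt{\theta\kappa\Gamma}+4b^2\theta\kappa\le\Gamma/2+12b^2\theta\kappa.
$$
Rearranging proves part 2. ∎

The next statement is a form of the Hellinger chain rule [12].

**Corollary A.3.** *For every run, $\kappa/2\le\kappa^\circ\le2\kappa$. If $\mu$ and $\nu$ are its output laws in any two of the three models, then $d(\mu,\nu)\le9\kappa$, and every function $0\le\psi\le b$ satisfies*
$$
\mu\psi\le2\nu\psi+18b\kappa. \tag{10}
$$

*Proof.* Let $\nu^\circ$ and $\bar\nu$ be the output laws in $P^\circ$ and $\bar P$. Put $w=(\nu^\circ-\bar\nu)/(\nu^\circ+\bar\nu)$, with $0/0=0$, and
$$
\tau=\mathbb E^\circ w-\bar{\mathbb E}w=\sum\frac{(\nu^\circ-\bar\nu)^2}{\nu^\circ+\bar\nu}.
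$$
Both $d(\nu^\circ,\bar\nu)$ and $\bar{\mathbb E}w^2$ are at most $\tau$. Apply Lemma A.2 to $Z_h=\mathbb E^\circ[w\mid\mathcal F_h]$, for which $b=1$ and $\tilde Z_h=Z_h$. We obtain
$$
\tau\le2\sqrt{\theta\kappa(2\tau+24\theta\kappa)}+2\theta\kappa\le\tau/2+16\theta\kappa.
$$
Hence $d(\nu^\circ,\bar\nu)\le\kappa/16$. The term of $d$ at $\dagger$ gives $|\sqrt{\kappa^\circ}-\sqrt\kappa|\le\sqrt\kappa/4$, which proves the first claim.

By coupling, the output laws in $P$ and $P^\circ$ have $\ell_1$ distance at most $2\kappa^\circ\le4\kappa$, and $d$ is at most the $\ell_1$ distance. The triangle inequality for $\sqrt d$ now gives the second claim. Inequality (10) follows from (9). ∎

### A.3 One rollout

Let $(s_h,y_h)$ be the state and accumulated reward at step $h$. For a function $W(s,y)$, write $P_hW$ for the mean of $W(s',y_h\oplus r)$ under $P_{x_h}$. Define $\hat P_hW$ and $\operatorname{Var}_{P_h}(W)$ in the same way, and put $\beta_h=\beta_{x_h}$.

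For a terminal function $u$, the *gap* at step $h$ is
$$
g_h^u=P_hV^u_{h+1}-V_h^u(s_h,y_h)\ge0.
$$
We abbreviate $V_1^u(s^t,0)$ to $V_1^u$.

**Lemma A.4.** *Let $u:\mathcal Y\to[1,3]$ be nonincreasing, set $u(\dagger)=0$, and let $\rho\in[1,3]$. For any policy, put*
$$
G=\bar{\mathbb E}\sum_hg_h^u,\qquad \sigma^2=\bar{\mathbb E}[(u-\rho)^2;\text{alive}].
$$
*If $C_0$ is large enough, then*
$$
V_1^u+\tfrac12G-\varepsilon\sigma^2-4\kappa\ \le\ \bar{\mathbb E}u\ \le\ V_1^u+\tfrac32G+\varepsilon\sigma^2.
$$

*Proof.* Telescope $V^u_h$, giving it the value zero after a jackpot. This yields
$$
\bar{\mathbb E}u=V_1^u+G-\bar{\mathbb E}\sum_h\beta_hP_hV^u_{h+1}+\mathrm{Err}, \tag{11}
$$
where
$$
\mathrm{Err}=\bar{\mathbb E}\sum_h(1-\beta_h)(\hat P_h-P_h)V^u_{h+1}.
$$
The subtracted term in (11) lies in $[\kappa,3\kappa]$. It therefore suffices to prove
$$
|\mathrm{Err}|\le\varepsilon\sigma^2+\tfrac12(G+\kappa). \tag{12}
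$$

*The chain.* Put $v=u-\rho$ on $\mathcal Y$. Replacing $u$ by $v$ changes neither the gaps nor Err. For $0\le i\le I$, let $v_i$ be $v$ rounded **up** to $\mathbb F(i,I)$, and let $v_{-1}=0$. The grids are nested, so $v_{i-1}=v_i^-$. Define $W^i=V^{v_i}-V^v$. Then
$$
V^v=\sum_{i=0}^I(W^i-W^{i-1})-W^I,
$$
and (5) applies to each link $W^i-W^{i-1}=V^{v_i}-V^{v_i^-}$. By (1), for $-1\le i\le I$,
$$
|W^i|\le b_i:=3\cdot2^{-i},\qquad |W^i_{H+1}|\le2^{-i}|v|+2^{-I}.
$$

*The variance of a link.* Along the rollout,
$$
W_h^i-P_hW^i_{h+1}=g_h^u-g_h^{v_i}.
$$
For $i\ge0$, upward rounding gives $W^i\ge0$. For $i=-1$, we have $g_h^{v_i}=0$. In both cases,
$$
W_h^i\,(W_h^i-P_hW^i_{h+1})\le b_i\,g_h^u. \tag{13}
$$
The gaps of the rounded functions, which may be large, have dropped out.

Apply Lemma A.2 to $Z_h=W^i_h(s_h,y_h)$, setting $Z_{h+1}=P_hW^i_{h+1}$ if a jackpot occurs at step $h$. Then
$$
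\tilde Z_h=P_hW^i_{h+1},\qquad
\operatorname{Var}^\circ(Z_{h+1}\mid\mathcal F_h)=(1-\beta_h)\operatorname{Var}_{P_h}(W^i_{h+1}),
$$
and
$$
\bar{\mathbb E}Z_{\rm end}^2\le2\cdot4^{-i}\sigma^2+2\cdot4^{-I}+b_i^2\kappa.
$$
Every count is at most $2^I$, so $\kappa\ge\min_x\beta_x\ge2^{-I}$, and hence $4^{-I}\le2^{-i}\kappa$. Parts 2 and 3 of Lemma A.2, together with (13), give
$$
\bar{\mathbb E}\sum_h(1-\beta_h)\operatorname{Var}_{P_h}(W^i_{h+1})\le C\big(4^{-i}\sigma^2+2^{-i}(G+\kappa)\big). \tag{14}
$$
Since $\operatorname{Var}(X-X')\le2\operatorname{Var}X+2\operatorname{Var}X'$, the same bound holds for $W^i-W^{i-1}$.

*Summing the chain.* By (2),
$$
\bar{\mathbb E}\sum_h\frac{1-\beta_h}{N_t(x_h)}\le\frac\kappa\lambda.
$$
Also, $|(\hat P_h-P_h)W^I_{h+1}|\le3\cdot2^{-I}\le3/N_t(x_h)$. From (5), (14), Cauchy–Schwarz and $I+1\le\ell$,
$$
\begin{aligned}
|\mathrm{Err}|&\le C\sum_{i=0}^I\Big(\sqrt{\frac{\ell^2\kappa}{\lambda}\,(2^{-i}\sigma^2+G+\kappa)}+\frac{\ell^2\kappa}{\lambda}\Big)\\
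&\le C\sigma\sqrt{\frac{\ell^2\kappa}{\lambda}}+\frac{C\ell^2}{\sqrt\lambda}(G+\kappa)+\frac{C\ell^3}{\lambda}\kappa\\
&\le\varepsilon\sigma^2+C\Big(\frac{M\ell^2}{\lambda}+\frac{\ell^2}{\sqrt\lambda}+\frac{\ell^3}{\lambda}\Big)(G+\kappa).
\end{aligned}
$$
For large $C_0$, the coefficient of $G+\kappa$ is at most $1/2$. This proves (12). ∎

We now fix $C_0$ so that (8) and Lemma A.4 hold.

**Lemma A.5.** *Let $u$ be a loss on $\mathcal Y$, and let $\rho\in[1,2]$. Suppose that a policy $\pi$ minimizes $\mathbb E^Qu$ up to an additive slack $\zeta\ge0$, where $\zeta=0$ if $Q=P$. Then, under $\pi$,*
$$
\mathbb E^{Q'}u-\mathbb E^Qu\le C\big(\varepsilon\,\mathbb E^Q[(u-\rho)^2;\text{alive}]+\kappa+\zeta\big).
$$

*Proof.* Let $\sigma^2$ be defined for $u$ and $\pi$ as in Lemma A.4.

*The pair $(P,\bar P)$.* Since $\pi$ is optimal, its gaps vanish almost surely in $P$. By the support condition in $\mathcal E_t$, they also vanish in $\bar P$. Lemma A.4 gives $\bar{\mathbb E}u\le\mathbb Eu+\varepsilon\sigma^2$. By (10), $\sigma^2\le2\mathbb E(u-\rho)^2+18\kappa$.

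*The pair $(\bar P,P^\circ)$.* Define $u'=u+4\varepsilon(u-\rho)^2$ on $\mathcal Y$, with $u'(\dagger)=0$. Since $\varepsilon\le1/8$, this function is nonincreasing on $\mathcal Y$, takes values in $[1,3]$, and satisfies $|u'-\rho|\le2|u-\rho|$.

First consider a policy that is greedy for $V^{u'}$ at every state. Its gaps for $u'$ are zero, so under this policy Lemma A.4 gives
$$
\bar{\mathbb E}u=\bar{\mathbb E}u'-4\varepsilon\,\bar{\mathbb E}[(u-\rho)^2;\text{alive}]\le V_1^{u'}.
$$
Consequently, $\pi$ satisfies $\bar{\mathbb E}u\le V_1^{u'}+\zeta$.

All remaining expectations are under $\pi$. Put $G=\bar{\mathbb E}\sum_hg_h^{u'}$. The lower bound of Lemma A.4 for $u'$ gives
$$
V_1^{u'}+\tfrac12G\le\bar{\mathbb E}u+8\varepsilon\sigma^2+4\kappa.
$$
Therefore
$$
V_1^{u'}\le\bar{\mathbb E}u+8\varepsilon\sigma^2+4\kappa,\qquad G\le16\varepsilon\sigma^2+8\kappa+2\zeta. \tag{15}
$$

Let $G^\circ=\mathbb E^\circ\sum_hg_h^{u'}$. Telescoping as in (11), but in $P^\circ$, produces no error term. Hence
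$$
\mathbb E^\circ u\le\mathbb E^\circ u'\le V_1^{u'}+G^\circ. \tag{16}
$$

To bound $G^\circ$, let $Z_h=\mathbb E^\circ[\sum_{h'\ge h}g_{h'}^{u'}\mid\mathcal F_h]$. Without jackpots, this quantity would equal $\mathbb E[u'\mid\mathcal F_h]-V_h^{u'}\le2$. Jackpots only remove nonnegative terms, so $0\le Z_h\le2$. Moreover, $Z_h-\tilde Z_h=g_h^{u'}$, $Z_{\rm end}=0$ and $\bar{\mathbb E}Z_1=G^\circ$.

Part 2 of Lemma A.2 gives $\Gamma\le8G+96\theta\kappa$. Part 1 then gives
$$
G^\circ=G-\bar{\mathbb E}\sum_h(Z_{h+1}-\tilde Z_h)\le C(G+\kappa).
$$
Combining this with (15) and (16) proves the claim. ∎

### A.4 One wave

**Lemma A.6.** *Let $\mu=\bigotimes_j\mu_j$ and $\nu=\bigotimes_j\nu_j$ be product laws on a finite set, with $\delta=\sum_jd(\mu_j,\nu_j)\le1/2$. Let $\mu^{(j)}$ be $\mu$ with its $j$th factor replaced by $\nu_j$. If $|c|\le2$, then*
$$
\Big|\nu c-\mu c-\sum_j(\mu^{(j)}c-\mu c)\Big|\le7\delta.
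$$

*Proof.* Use the reference law $\bigotimes_j(\mu_j+\nu_j)/2$, and put $w_j=(\nu_j-\mu_j)/(\nu_j+\mu_j)$. Under this law, the $w_j$ are independent, have mean zero, and have second moments at most $d(\mu_j,\nu_j)$. The signed measure in the statement has density
$$
\prod_j(1+w_j)-\prod_j(1-w_j)-\sum_j2w_j\prod_{i\ne j}(1-w_i)=\sum_{D}a_{|D|}\prod_{j\in D}w_j,
$$
where $D$ ranges over sets of indices and $a_n=1+(-1)^n(2n-1)$. Thus $a_0=a_1=0$ and $|a_n|\le2n$.

The products are orthogonal, so the squared $L_2$ norm of the density is at most
$$
\sum_{n\ge2}\frac{4n^2\delta^n}{n!}\le12\delta^2.
$$
Cauchy–Schwarz completes the proof. ∎

Consider a wave with policies $\pi_1,\dots,\pi_m$ and a loss $c$ on $\mathcal Y^m$. Its *total slack* is the sum over $j$ of the largest decrease in $\mathbb E^Qc$ that can be obtained by changing $\pi_j$ alone. In the shared variant, we compute the slack after averaging $c$ over all permutations of its arguments.

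An optimal wave has total slack zero. This is immediate in the distinct variant. In the shared variant, mix the common policy with any other policy, and differentiate the expected loss at mixing weight zero. The derivative is nonnegative, and it equals $m$ times the effect of making that replacement in one position.

**Lemma A.7.** *Suppose that a wave has total slack $\zeta$, where $\zeta=0$ if $Q=P$. Then*
$$
\mathbb E^{Q'}c-\mathbb E^Qc\le C\big(\varepsilon\operatorname{Var}^{Q'}(c)+\kappa+\zeta\big).
$$

*Proof.* In the shared variant, averaging $c$ over permutations preserves monotonicity and both expectations, and it does not increase the variance. We may therefore assume that $c$ is symmetric in that variant.

The claim is trivial if $\kappa>1/36$, so assume $\kappa\le1/36$. The jackpot probabilities $\kappa_j$ of the individual rollouts then satisfy
$$
\sum_j\kappa_j\le-\ln(1-\kappa)\le2\kappa.
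$$
Regard the outputs $R_j\in\mathcal Y\cup\{\dagger\}$ as independent, by running every rollout even if another one reaches the jackpot. This does not change the law of $c$. By Corollary A.3, Lemma A.6 applies with $\delta\le18\kappa\le1/2$.

Let $\alpha_j>0$ be the probability in $Q$ that all rollouts other than $j$ are alive. Define
$$
u_j(z)=\mathbb E^Q[c(z,R_{-j})\mid\text{all other rollouts are alive}],\qquad \rho=\mathbb E^Q[c\mid\text{alive}],
$$
where $z$ occupies position $j$. Each $u_j$ is a loss on $\mathcal Y$. The policy $\pi_j$ minimizes $\mathbb E^Qu_j$ up to a slack $\zeta_j$, and $\sum_j\alpha_j\zeta_j=\zeta$. Lemmas A.6 and A.5 give
$$
\begin{aligned}
\mathbb E^{Q'}c-\mathbb E^Qc
&\le\sum_j\alpha_j\big(\mathbb E^{Q'}u_j(R_j)-\mathbb E^Qu_j(R_j)\big)+126\kappa\\
&\le C\varepsilon\sum_j\alpha_j\,\mathbb E^Q[(u_j(R_j)-\rho)^2;R_j\ne\dagger]+C(\kappa+\zeta).
\end{aligned}
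$$

Conditional on the wave being alive, the returns remain independent. The variables $u_j(R_j)-\rho$ are then the projections of $c-\rho$ onto mutually orthogonal subspaces. By Bessel's inequality, the last sum is at most
$$
Q(\text{alive})\operatorname{Var}^Q(c\mid\text{alive})\le\operatorname{Var}^Q(c).
$$
Finally, (10) applied to $(c-\mathbb E^{Q'}c)^2$ gives $\operatorname{Var}^Q(c)\le2\operatorname{Var}^{Q'}(c)+72\kappa$. ∎

### A.5 Proof of Lemma A.1

Let $U_i(z)$ be the smallest expected loss in $Q$ before wave $i$, given the earlier returns $z$. Set it to zero after a jackpot. Thus $U_{q+1}=c$ and $U_1=\mathbb E^Qc$. The return laws available to a wave do not depend on $z$, so backward induction shows that $U_i$ is nonincreasing.

Let $\gamma_i$ be the smallest probability in $Q$, over all strategies, that waves $i,\dots,q$ are alive. Since $c\in[1,2]$ when the round is alive,
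$$
\gamma_i\le U_i(z)\le2\gamma_i,\qquad \gamma_1\le\dots\le\gamma_{q+1}=1.
$$
If $\gamma_1<1/4$, then $Q=\bar P$ and $1-\kappa\le U_1<1/2$, so the claim is trivial. Assume $\gamma_1\ge1/4$.

Fix an alive history $z$ before wave $i$. Let $\kappa_i'(z)$ be the probability in $Q'$ of a jackpot during that wave. Apply Lemma A.7 to the loss $U_{i+1}(z,\cdot)/\gamma_{i+1}$, for which the wave is optimal. Together with Corollary A.3, this gives
$$
\mathbb E^{Q'}[U_{i+1}\mid z]\le U_i(z)+\eta\operatorname{Var}^{Q'}(U_{i+1}\mid z)+C\kappa_i'(z),
$$
where $\eta$ is a universal multiple of $\varepsilon$. If $\eta>1/4$, the claim is again trivial.

Otherwise, $\phi(v)=v-\eta v^2$ is nondecreasing and 1-Lipschitz on $[0,2]$. Hence
$$
\begin{aligned}
\mathbb E^{Q'}[\phi(U_{i+1})\mid z]
&=\phi\big(\mathbb E^{Q'}[U_{i+1}\mid z]\big)-\eta\operatorname{Var}^{Q'}(U_{i+1}\mid z)\\
&\le\phi(U_i(z))+C\kappa_i'(z).
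\end{aligned}
$$
Sum this inequality over the waves that start alive, and take expectations in $Q'$. The expected sum of the $\kappa_i'$ is the probability in $Q'$ of a jackpot in the round, which is at most $2\kappa$. Since $c\le\phi(c)+4\eta$ and $\phi(U_1)\le U_1$, we conclude that
$$
\mathbb E^{Q'}c\le U_1+4\eta+C\kappa\le\mathbb E^Qc+C_1(\varepsilon+\kappa).\qquad∎
$$
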